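# Competing with Changing Predictors by Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns online regression when the dependence of the outcome on the signal may drift. Busuttil and Kalnishkan showed that the square loss of their algorithm KAARCh exceeds that of any changing predictor from a reproducing kernel Hilbert space by at most a penalty for the predictor's size and changes plus a log-determinant term. We give a short, self-contained proof of this bound, with the same constants and for an arbitrary kernel. The predictor is represented by one vector, whose squared length is its penalised loss. The coefficients used by the algorithm define an orthogonal system, and the bound follows from Bessel's inequality for this system.

## 1 Introduction

In online regression a learner is shown signals $\mathbf{x}_1,\mathbf{x}_2,\ldots$ one at a time and must predict each outcome $y_t$ before it is revealed. The Vovk–Azoury–Warmuth forecaster [1, 2] has a cumulative square loss close to that of the best fixed linear predictor, and its kernel version KAAR [3] competes in the same way with a reproducing kernel Hilbert space (RKHS).

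In [4] Busuttil and Kalnishkan allow the predictor to change on every trial. Their main result, [4, Theorem 4], bounds the loss of the resulting algorithm, KAARCh. The proof applies the Aggregating Algorithm with a Gaussian prior, evaluates the integrals, converts the prediction and the determinant to dual form, and reaches general kernels by finite-dimensional approximation.

In this paper we prove the same theorem directly from the formula for the predictions. The tools are Bessel's inequality, Cramer's rule and the inequality $1-p\le\ln(1/p)$. The whole argument is in Sect. 4.

Shorter proofs than the original can already be assembled from the literature. A changing predictor is a fixed predictor in a larger space; this is implicit in [4] and is developed in general in [5]. It therefore suffices to prove the bound for fixed predictors, which can be done without integrals: see [2], [6, Sect. 11.8], [7], [8] and, for kernels, [9]. A direct analysis of changing predictors in finite dimension, by dynamic programming, is given in [10]. The work closest to ours is the identity for kernel ridge regression of Zhdanov and Kalnishkan [11]. We compare these routes with ours in Sect. 5.

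The devices we use are not new. Besides the enlargement of the space just mentioned, we give each example a coordinate of its own to absorb the predictor's error, as Freund and Schapire [12] do for the perceptron. Orthogonalising observations in the order of their arrival is the innovations method of linear estimation [13]. Our contribution is to combine these so that the loss bound becomes a single application of Bessel's inequality.

## 2 Background

Finite-dimensional vectors are columns, a prime denotes transposition, and $\mathbf{I}$ is an identity matrix.

### 2.1 Protocol and Loss

On trial $t=1,2,\ldots$ a learner $S$ receives a signal $\mathbf{x}_t$ from a set $X$, announces a prediction $\gamma_t\in\mathbb{R}$, and then receives an outcome $y_t\in[-Y,Y]$. Nothing else is assumed about the data, and the learner need not know $Y$. Its loss over $T$ trials is

$$\mathrm{L}_T(S)=\sum_{t=1}^T(y_t-\gamma_t)^2\ .$$

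### 2.2 Changing Kernel Predictors

Let $k$ be a kernel on $X$, that is, a symmetric positive semidefinite function on $X\times X$. Let $F$ be its RKHS and put $\phi(\mathbf{x})=k(\mathbf{x},\cdot)\in F$. We use only the defining properties

$$\langle\phi(\mathbf{x}),\phi(\mathbf{z})\rangle=k(\mathbf{x},\mathbf{z})\ ,\qquad\langle f,\phi(\mathbf{x})\rangle=f(\mathbf{x})\quad\text{for } f\in F\ .$$

A changing predictor is a sequence $D=(D_1,\ldots,D_T)\in F^T$, where $D_1$ is the initial decision rule and the later terms are its increments. As in [4, Sects. 1 and 3.1], it uses the rule $D_1+\cdots+D_t$ on trial $t$. Its errors and its loss are thus[^1]

$$r_t=y_t-\sum_{s=1}^tD_s(\mathbf{x}_t)\ ,\qquad\mathrm{L}_T(D)=\sum_{t=1}^Tr_t^2\ .$$

[^1]: One display in the proof of [4, Theorem 4] omits the sum over $s$. This is a misprint, since the bound would be false without the sum. Take $k\equiv1$, $T=2$, $Y=y_1=-y_2=1$, $a_1=a_2=10$ and $D_t=y_t/11$. The left side of (3) below is $1+(141/131)^2>2.15$, while the right side would be $20/11+\ln1.31<2.09$.

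### 2.3 Bessel's Inequality

If $w_1,\ldots,w_T$ are nonzero orthogonal vectors in a real inner product space, then every vector $u$ satisfies

$$\sum_{t=1}^T\frac{\langle u,w_t\rangle^2}{\|w_t\|^2}\le\|u\|^2\ .\tag{1}$$

Indeed, the right side minus the left side is the squared norm of $u-\sum_t\langle u,w_t\rangle w_t/\|w_t\|^2$.

## 3 Algorithm

KAARCh [4, Sect. 3.3] has parameters $a_1,a_2,\ldots>0$. On trial $t$ it forms the matrices

$$\bar{\mathbf{K}}_t=\left(k(\mathbf{x}_i,\mathbf{x}_j)\sum_{s=1}^{\min(i,j)}\frac1{a_s}\right)_{i,j=1}^t\ ,\qquad\mathbf{G}_t=\bar{\mathbf{K}}_t+\mathbf{I}\ ,$$

and predicts

$$\gamma_t=(y_1,\ldots,y_{t-1},0)\,\mathbf{G}_t^{-1}\bar{\mathbf{k}}_t\ ,\tag{2}$$

where $\bar{\mathbf{k}}_t$ is the last column of $\bar{\mathbf{K}}_t$.

## 4 Upper Bound

**Theorem 1 ([4, Theorem 4]).** *Let $k$ be any kernel on $X$, with RKHS $F$, and let the outcomes lie in $[-Y,Y]$. For every $T$, all $a_1,\ldots,a_T>0$ and every $D\in F^T$,*

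$$\mathrm{L}_T(\mathrm{KAARCh})\le\mathrm{L}_T(D)+\sum_{t=1}^Ta_t\|D_t\|^2+Y^2\ln\det\left(\bar{\mathbf{K}}_T+\mathbf{I}\right)\ .\tag{3}$$

*Proof.* Let $\mathbf{e}_1,\ldots,\mathbf{e}_T$ be the standard basis of $\mathbb{R}^T$ and let $\mathbf{r}=(r_1,\ldots,r_T)'$. In the orthogonal direct sum $\mathbb{R}^T\oplus F^T$ take the vectors

$$u=\left(\mathbf{r},\ \sqrt{a_1}D_1,\ldots,\sqrt{a_T}D_T\right)\ ,\qquad v_t=\left(\mathbf{e}_t,\ \frac{\phi(\mathbf{x}_t)}{\sqrt{a_1}},\ldots,\frac{\phi(\mathbf{x}_t)}{\sqrt{a_t}},0,\ldots,0\right)\ .$$

The definitions give

$$\|u\|^2=\mathrm{L}_T(D)+\sum_{t=1}^Ta_t\|D_t\|^2\ ,\qquad\langle u,v_t\rangle=y_t\ ,\qquad\big(\langle v_i,v_j\rangle\big)_{i,j=1}^t=\mathbf{G}_t\ .$$

The components $\mathbf{e}_t$ make the $v_t$ linearly independent, so $\mathbf{G}_t$ is invertible.

For a given $t$, let $\mathbf{c}=(c_1,\ldots,c_t)'$ be the last column of $\mathbf{G}_t^{-1}$, and put

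$$w_t=c_1v_1+\cdots+c_tv_t\ ,\qquad p_t=c_t\ .$$

The equation $\mathbf{G}_t\mathbf{c}=(0,\ldots,0,1)'$ says that $w_t$ is orthogonal to $v_1,\ldots,v_{t-1}$ and that $\langle w_t,v_t\rangle=1$. Hence $w_1,\ldots,w_T$ are nonzero and orthogonal, and $\|w_t\|^2=p_t$. The coordinate of $w_t$ along $\mathbf{e}_t$ is also $p_t$, so $p_t^2\le p_t$. Thus $0<p_t\le1$.

The vector $\mathbf{G}_t^{-1}\bar{\mathbf{k}}_t$ is the last column of $\mathbf{G}_t^{-1}\bar{\mathbf{K}}_t=\mathbf{I}-\mathbf{G}_t^{-1}$, so (2) reads $\gamma_t=-\sum_{i<t}c_iy_i$. Therefore $\langle u,w_t\rangle=\sum_{i\le t}c_iy_i=p_ty_t-\gamma_t$, and $p_t\le1$ gives

$$\frac{\langle u,w_t\rangle^2}{\|w_t\|^2}=p_ty_t^2-2y_t\gamma_t+\frac{\gamma_t^2}{p_t}\ \ge\ (y_t-\gamma_t)^2-(1-p_t)y_t^2\ .\tag{4}$$

Summing over $t$ and applying Bessel's inequality (1), we obtain

$$\mathrm{L}_T(\mathrm{KAARCh})\le\|u\|^2+Y^2\sum_{t=1}^T(1-p_t)\ .\tag{5}$$

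Finally, Cramer's rule gives $p_t=\det\mathbf{G}_{t-1}/\det\mathbf{G}_t$, where $\det\mathbf{G}_0=1$. Hence $\sum_t(1-p_t)\le\sum_t\ln(1/p_t)=\ln\det\mathbf{G}_T$, and (3) follows. ∎

## 5 Discussion

In this section we compare the proof with the earlier ones and recover the other bounds of [4]. Theorem 1 does not depend on anything below.

The route through the bound for fixed predictors [2, 6–9] needs the same enlargement of the space as ours, namely the $F^T$ components of $u$ and $v_t$. Written out in full, it then has four stages:

1. Solve a regularised least squares problem in the feature space.
2. Compare consecutive problems, by a rank-one update or by the regret lemma for following the regularised leader.
3. Bound the resulting quadratic forms by the log-determinant of the covariance operator.
4. Identify the predictions with (2) and the determinant with $\det\mathbf{G}_T$, allowing for infinite dimension.

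In Sect. 4 the first and last stages disappear: nothing is minimised, and the only matrices are those that define the algorithm. The second stage is replaced by Bessel's inequality and the expansion of one square. The third keeps its usual telescoping form, but the ratio of determinants is now just a diagonal entry of $\mathbf{G}_t^{-1}$.

Another route starts from [11, Theorem 1], which equates the smallest penalised loss with a weighted sum of the squared errors of online ridge regression. That identity is proved in [11] by computing a Gaussian process likelihood in several ways, and again by Bayesian merging of experts. To reach (3) one also needs the relation between KAAR and ridge regression, derived in [3, Sect. 3.3] by inverting a partitioned matrix, and a product formula for the determinant. In our notation, ridge regression on the enlarged space predicts $\gamma_t/p_t$, and the weighted sum is $\sum_tp_t(y_t-\gamma_t/p_t)^2$, which is the left side of (1). The identity is thus the case of equality in Bessel's inequality. The loss bound needs only the inequality, so neither the best predictor nor ridge regression has to appear.

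The bound for linear predictors, [4, Theorem 3], is Theorem 1 for the dot product on $\mathbb{R}^n$. In that case $\bar{\mathbf{K}}_T=\mathbf{M}\mathbf{M}'$, where row $t$ of the $T\times nT$ matrix $\mathbf{M}$ is the $F^T$ component of $v_t$. The determinant is written in [4] as $\det(\mathbf{M}'\mathbf{M}+\mathbf{I})$, which is the same number because $\mathbf{M}\mathbf{M}'$ and $\mathbf{M}'\mathbf{M}$ have the same nonzero eigenvalues, with multiplicities.

The guarantee against slowly changing predictors follows from (5) without any determinants.

**Corollary 1 ([4, Corollary 2]).** *Let $T\ge2$ and $Y,\kappa,d,s>0$ be known in advance, and suppose that $k(\mathbf{x},\mathbf{x})\le\kappa^2$ on $X$. The parameters can be chosen so that, for every $D$ with $\|D_1\|\le d$ and $\sum_{t=2}^T\|D_t\|^2\le s$,*

$$\mathrm{L}_T(\mathrm{KAARCh})\le\mathrm{L}_T(D)+2Y\kappa d\sqrt T+2Y\kappa\sqrt{sT(T-1)/2}\ .$$

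*Proof.* By the Cauchy–Schwarz inequality, $1=\langle w_t,v_t\rangle^2\le p_t\|v_t\|^2$. Hence

$$1-p_t\le\frac1{p_t}-1\le\|v_t\|^2-1\le\kappa^2\sum_{i=1}^t\frac1{a_i}\ .$$

With $a_2=\cdots=a_T=a$, inequality (5) yields

$$\mathrm{L}_T(\mathrm{KAARCh})-\mathrm{L}_T(D)\le a_1d^2+\frac{Y^2\kappa^2T}{a_1}+as+\frac{Y^2\kappa^2T(T-1)}{2a}\ .$$

Take $a_1=Y\kappa\sqrt T/d$ and $a=Y\kappa\sqrt{T(T-1)/(2s)}$. ∎

In particular, if $Y$, $\kappa$ and $d$ are fixed and $s=s(T)\to0$, the excess loss is at most $o(T)$.

## References

1. Vovk, V.: Competitive on-line statistics. International Statistical Review **69**(2) (2001) 213–248
2. Azoury, K.S., Warmuth, M.K.: Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning **43**(3) (2001) 211–246
3. Gammerman, A., Kalnishkan, Y., Vovk, V.: On-line prediction with kernels and the complexity approximation principle. In: Proceedings of UAI 2004, AUAI Press (2004) 170–176
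4. Busuttil, S., Kalnishkan, Y.: Online regression competitive with changing predictors. In: Proceedings of ALT 2007, Springer (2007) 181–195
5. Jacobsen, A., Rudi, A., Orabona, F., Cesa-Bianchi, N.: Dynamic regret reduces to kernelized static regret. In: Advances in Neural Information Processing Systems (2025). arXiv:2507.05478
6. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
7. Gaillard, P., Gerchinovitz, S., Huard, M., Stoltz, G.: Uniform regret bounds over $\mathbb{R}^d$ for the sequential linear regression problem with the square loss. In: Proceedings of ALT 2019. arXiv:1805.11386
8. Orabona, F.: Online Learning: A Modern Introduction Using Convex Optimization. arXiv:1912.13213
9. Jézéquel, R., Gaillard, P., Rudi, A.: Efficient online learning with kernels for adversarial large scale problems. In: Advances in Neural Information Processing Systems (2019). arXiv:1902.09917
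10. Moroshko, E., Crammer, K.: A last-step regression algorithm for non-stationary online learning. In: Proceedings of AISTATS 2013. arXiv:1303.3754
11. Zhdanov, F., Kalnishkan, Y.: An identity for kernel ridge regression. arXiv:1112.1390 (2011). Earlier version in Proceedings of ALT 2010
12. Freund, Y., Schapire, R.E.: Large margin classification using the perceptron algorithm. Machine Learning **37**(3) (1999) 277–296
13. Kailath, T.: An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise. IEEE Transactions on Automatic Control **13**(6) (1968) 646–655
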